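# Learning from Corrupted Binary Labels without the Noise Rates: Weighted Kappas and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary labels are corrupted by mutual contamination, balanced error and AUC can be optimised without the noise rates. Menon et al. (2015) gave evidence that essentially no other measure can. We determine how far their result extends, with three findings.

First, balanced error belongs to a one-parameter family of immune measures, the *weighted kappas*, and this family is maximal. Take any continuous, monotone function of the two error rates that only the perfect classifier minimises. Unless it orders better-than-chance classifiers as a weighted kappa does, every learner has worst-case regret bounded away from zero, even when the base rate is known and the noise is arbitrarily small.

Second, for cost-sensitive error with known weights $c$ and $1-c$, ignorance of the noise has only a second-order price. With unlimited data and randomised classifiers, the best worst-case regret is $(1+o(1))\frac{|2c-1|}{8c(1-c)}\mathrm{OPT}^2$ as the optimal error $\mathrm{OPT}$ tends to zero. No separability assumption is needed.

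Third, consider any measure of scorers that is continuous in total variation and whose ordering survives corruption. On either side of chance level, and up to monotone reparametrisation, it transforms like the AUC or like a likelihood ratio.

## 1. Learning when the corruption is unknown

Labels are often unreliable in a way that mixes the two classes: some apparent positives are really negative, and vice versa. Class-conditional label noise and learning from positive and unlabelled data are both of this type. The mixing proportions cannot be identified from data without further assumptions (Scott et al., 2013). It therefore matters which goals can be reached without them.

Menon et al. (2015) showed that two goals can, namely minimising the balanced error (BER) and maximising the AUC. They also proved two uniqueness results for BER. One concerns thresholds that depend only on the corrupted base rate, and the other concerns linear measures. Three questions remain. Is BER really the only classification measure that can be learned without the noise rates? How much is lost on a measure that cannot? And what is possible in ranking, beyond the AUC?

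We answer these as follows.

1. Every weighted kappa orders classifiers identically on clean and corrupted data (§3). Among continuous, monotone measures uniquely minimised by the perfect classifier, no others can be learned by any algorithm, up to monotone transformation and behaviour below chance level (§4).
2. For cost-sensitive error with known weights, the unavoidable regret is quadratic in the optimal error. We find its exact leading constant (§5).
3. On either side of chance level, every continuous immune measure of scorers obeys one of three explicit transformation laws, after reparametrisation (§6).

The positive results apply to every special case of mutual contamination. The impossibility results concern the general model, in which the corrupted base rate carries no information about the noise.

## 2. Preliminaries

### 2.1. Classifiers and performance measures

A distribution $D$ over $\mathcal X\times\{\pm1\}$ has class-conditionals $(P,Q)$, base rate $\pi\in(0,1)$ and class-probability function $\eta$. Classifiers may be randomised, so a classifier $f\colon\mathcal X\to[0,1]$ gives the probability of predicting $+1$. Its false positive and false negative rates form the pair
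$$z^D(f)=(u,v)=(\mathbb E_Q[f],\ \mathbb E_P[1-f]).$$
For any $z=(u,v)\in\mathbb R^2$, write
$$J(z)=1-u-v,\qquad \mathrm{CS}_c(z)=c\,u+(1-c)\,v .$$
Then $\mathrm{CS}_{1/2}$ is the BER and $\mathrm{CS}_{1-\pi}$ is the misclassification error. Classifiers that ignore the instance fill the *chance line* $J=0$. Those at least as good as chance lie in the triangle $T=\{u,v\ge0,\ u+v\le1\}$, whose interior is $T^\circ$.

A *performance measure* is a function $\Psi\colon[0,1]^2\to\mathbb R$ of the rates, with smaller values preferred. The *regret* of $f$ is $\Psi(z^D(f))-\inf_g\Psi(z^D(g))$. Measures that involve $\pi$ are covered by fixing $\pi$ and revealing it to the learner, which only strengthens a lower bound.

We call $\Psi$ **sensible** if

- it is continuous;
- $\Psi(u,v)<\Psi(u',v')$ whenever $u<u'$ and $v<v'$; and
- its only minimiser is $(0,0)$.

No differentiability or convexity is required. Examples are $\mathrm{CS}_c$ for $c\in(0,1)$, $\max(u,v)$, and the negated F-score, G-mean and Matthews correlation.

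### 2.2. Mutual contamination as a product

The learner sees samples from a distribution $D_{\rm corr}$ with an arbitrary base rate $\pi_{\rm corr}\in(0,1)$ and class-conditionals
$$P_{\rm corr}=(1-\alpha)P+\alpha Q,\qquad Q_{\rm corr}=\beta P+(1-\beta)Q. \tag{1}$$
The noise rates $\alpha,\beta\ge0$ are unknown and satisfy $\alpha+\beta<1$. We call $w=(\beta,\alpha)$ a *corruption*, and write $(P,Q)*w$ for the pair in (1). Taking expectations gives
$$z^{D_{\rm corr}}(f)=z^D(f)*w,\qquad\text{where}\quad z*w:=z+J(z)\,w. \tag{2}$$
The product $*$ on $\mathbb R^2$ is associative, has identity $0$, and satisfies $J(z*w)=J(z)J(w)$. If $J(w)>0$, then $z\mapsto z*w$ is an invertible affine map that fixes each point of the chance line.

A measure is **immune** if, for all $z,z'$ and all corruptions $w$,
$$\Psi(z)\le\Psi(z')\iff\Psi(z*w)\le\Psi(z'*w).$$
An immune measure can be optimised over any hypothesis class by treating the labels as clean.

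Finally, $D$ is *weakly separable* if $\inf\eta=0$ and $\sup\eta=1$. This condition makes $\alpha,\beta$ identifiable. We do not assume it.

## 3. Weighted kappas are immune to corruption

### 3.1. A family containing the BER

For $c\in(0,1)$, let $\sigma=2c-1$ and define the *weighted kappa* and the *kappa error* by
$$\mathrm{Kap}_c=\frac{J}{J+2\,\mathrm{CS}_c}=\frac{1-u-v}{1+\sigma(u-v)},\qquad 
\mathrm{KER}_c=\frac{1-\mathrm{Kap}_c}{2}=\frac{c\,u+(1-c)\,v}{1+\sigma(u-v)}.$$
Each $\mathrm{KER}_c$ is sensible and does not involve $\pi$, and $\mathrm{KER}_{1/2}$ is the BER.

The name comes from Cohen (1968), whose coefficient is one minus the ratio of a classifier's cost to the cost of guessing at the same positive rate. For cost $\mathrm{CS}_c$ and base rate $\pi$, it equals $\gamma J/(\gamma J+\mathrm{CS}_c)$, where $\gamma=c\pi+(1-c)(1-\pi)$. This is an increasing function of $\mathrm{Kap}_c$, and equals it when $\pi=1/2$. The usual unweighted kappa corresponds to $c=1-\pi$.

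**Proposition 1.** *For every $c\in(0,1)$, $z\in[0,1]^2$ and corruption $w=(\beta,\alpha)$,*
$$\mathrm{Kap}_c(z*w)=\frac{(1-\alpha-\beta)\,\mathrm{Kap}_c(z)}{1+\sigma(\beta-\alpha)\,\mathrm{Kap}_c(z)}. \tag{3}$$
*The right side is strictly increasing in $\mathrm{Kap}_c(z)$, so $\mathrm{KER}_c$ is immune.*

The two kinds of error can thus be weighted unequally with no knowledge of $\alpha$, $\beta$ or $\pi$.

### 3.2. Optimisation through class-probability estimation

If $k^*$ is the best attainable kappa, an optimal classifier thresholds $dP/dQ$ at $(1+\sigma k^*)/(1-\sigma k^*)$ (Appendix B.1). This differs from the BER threshold whenever $\sigma k^*\ne0$. It can be approached by tuning a threshold on the corrupted data.

**Proposition 2.** *Let $\hat\eta$ be an estimate of $\eta_{\rm corr}$. Suppose the corrupted kappa error of $f$ exceeds that of each thresholding of $\hat\eta$ by at most $\xi$. Then the clean $\mathrm{KER}_c$-regret of $f$ is at most*
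$$\frac{(1+|\sigma|)^2}{1-\alpha-\beta}\left(\xi+\frac{1+|\sigma|}{1-|\sigma|}\cdot\frac{\mathbb E_{D_{\rm corr}}|\hat\eta-\eta_{\rm corr}|}{2\pi_{\rm corr}(1-\pi_{\rm corr})}\right).$$

The expectation is controlled by the regret of any strongly proper loss (Agarwal, 2014). Setting $\sigma=\xi=0$ then recovers the bound of Menon et al. (2015, Proposition 2).

**Relation to existing work.** The case $c=1/2$ of Proposition 1 is due to Menon et al. (2015), and to Blum & Mitchell (1998) for label noise. Menon et al. (§5.3) infer that, for other measures uniquely optimised by thresholding $\eta$, finding the threshold requires one of $\alpha,\beta,\pi$. The weighted kappas refute this inference. They do not contradict the proposition it is drawn from, because their corrupted threshold depends on more of $D_{\rm corr}$ than $\pi_{\rm corr}$. The same authors noticed this possibility in the special case of censored positive and unlabelled data (their Appendix G.3), building on Lee & Liu (2003).

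The family itself is classical (Cohen, 1968; Bloch & Kraemer, 1989). Its level sets are lines through a common point, a geometry studied by Flach (2003) and, for the $m$-estimate, by Fürnkranz & Flach (2005). The linearisation used for Proposition 2 follows Kotłowski & Dembczyński (2017). To our knowledge, the immunity is new for $c\neq1/2$.

## 4. No other sensible measure can be learned

A learner need not optimise the same measure on the corrupted data. It may use those data in any way. We now show that this freedom adds no further measures.

Say that $\Psi$ is of **kappa type** if $\Psi=h\circ\mathrm{KER}_c$ on $T$, for some $c\in(0,1)$ and some strictly increasing $h$.

**Proposition 3.** *Let $\Psi$ be sensible and not of kappa type. Fix $\pi$, $\pi_{\rm corr}$ and $\epsilon\in(0,1/2)$. There exist $\delta>0$ and finitely many distributions with $\mathcal X=\mathbb R$, each paired with noise rates $\alpha,\beta<\epsilon$, such that every learner, at every sample size, has expected regret at least $\delta$ on one of them.*

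*For each sample size, the bound $\delta/2$ holds for a finite family of weakly separable distributions.*

In the second statement the family depends on the sample size. Weak separability therefore permits consistency on each fixed distribution, but no uniform guarantee.

**Corollary 4.** *Let $\mathcal X$ be a Euclidean space and let $\Psi$ be sensible. Some learner has regret tending to zero in probability, for every $D$ and every unknown corruption, if and only if $\Psi$ is of kappa type.*

A measure of kappa type is constant on the chance line. This excludes the F-score, the G-mean, $\max(u,v)$, and the misclassification error for $\pi\ne1/2$. Its level sets in $T$ are also straight, which excludes the Matthews correlation.

Menon et al. (2015, §5.4) leave open which nonlinear measures are related *affinely* to their corrupted versions. For sensible measures on $T$, the answer is as follows.

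**Corollary 5.** *Let $\Psi$ be sensible. There are functions $A,B$ with $\Psi(z*w)=A(w)\Psi(z)+B(w)$ for all $z\in T$ and all corruptions $w$ if and only if $\Psi=a-bJ^p$ on $T$, for some $a\in\mathbb R$ and $b,p>0$.*

Asking for an affine relation thus finds only transformations of the BER, and misses the rest of the family.

**Relation to existing work.** Blanchard et al. (2016) describe all the clean distributions that explain a given corrupted one, and our hard instances are such explanations. Bakshi & Maity (2023) prove an impossibility result for misclassification error under unknown label noise. Zhang & Agarwal (2024) treat broad classes of measures using the noise matrix. Known noise-agnostic objectives include symmetric surrogates for BER and AUC (Charoenphakdee et al., 2019) and the determinant (Xu et al., 2019), which is proportional to $|J|$ for two classes. Recovering an objective from invariance of its optimiser is in the spirit of Nash (1950).

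## 5. Unequal costs have a second-order price

By Corollary 4, $\mathrm{CS}_c$ cannot be learned exactly when $c\ne1/2$. We now determine how close one can get. The weight $c$ is taken as known, which for misclassification error means knowing $\pi$. Put
$$\mu=\min(c,1-c),\qquad \Lambda=\frac1\mu-\frac1{1-\mu}=\frac{|2c-1|}{c(1-c)}.$$
Write $\mathrm{CS}_c^D(f)=\mathrm{CS}_c(z^D(f))$. Given a class $\mathcal F$ of classifiers, let $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathrm{CS}_c^D(f)$.

### 5.1. Upper bounds

Minimising the kappa error on corrupted data is already optimal to first order.

**Proposition 6.** *Let $\hat f$ minimise the corrupted $\mathrm{KER}_c$ over $\mathcal F$. If $\Lambda\cdot\mathrm{OPT}<1$, then*
$$\mathrm{CS}_c^D(\hat f)\le\frac{\mathrm{OPT}}{1-\Lambda\cdot\mathrm{OPT}}.$$

The excess is about $\Lambda\cdot\mathrm{OPT}^2$, however large the noise. Hedging between all noise rates that are compatible with the data improves this bound by a factor of eight. Define
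$$G(x)=x+\frac\Lambda8\left(\frac{x}{1-x/\mu}\right)^2\ \text{ for }0\le x<\mu,\qquad G(x)=\infty\ \text{ for }x\ge\mu .$$

**Proposition 7.** *Suppose we are given $\delta\ge0$ and, for each $f\in\mathcal F$, an estimate of $z^{D_{\rm corr}}(f)$ that is accurate to $\delta$ in both coordinates. Suppose the estimates form a compact set. From them alone one can choose a randomised mixture $\hat f$ of members of $\mathcal F$ such that*
$$\mathrm{CS}_c^D(\hat f)\le G\!\left(\mathrm{OPT}+\frac{4\delta}{1-\alpha-\beta}\right).$$

Empirical rates form a finite set. For a class of VC dimension $V\geq 1$, with $n$ samples from each corrupted class, they achieve $\delta=O(\sqrt{V/n})$ at any fixed confidence. If $D_{\rm corr}$ is known, we may take $\delta=0$ and let $\mathcal F$ contain all classifiers, whose rates form a compact set.

### 5.2. A matching lower bound

**Proposition 8.** *Let $c\ne1/2$ and $0<p\le\mu/4$, and let $\mathcal F$ contain all classifiers. There are two distributions on three instances, each with $\mathrm{OPT}\in[p,3p]$ and noise rates at most $2p$, that give the same corrupted distribution. Every learner has expected regret at least $\frac\Lambda8\,\mathrm{OPT}^2$ on one of them.*

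Since $G(x)-x=(1+o(1))\frac\Lambda8x^2$ as $x\to0$, **the optimal constant is exactly $\Lambda/8$**. It vanishes precisely for the BER.

**Relation to existing work.** Menon et al. (2015) offer two strategies for unknown noise, and neither attains this bound. Minimising BER can lose a factor arbitrarily close to $(1-\mu)/\mu$, even for small $\mathrm{OPT}$. Estimating the noise from the range of $\eta_{\rm corr}$, which agrees with the maximal denoising of Scott et al. (2013), is exact under weak separability. Without that assumption its constant is at least $\Lambda/4$. Appendix B.3 verifies both claims.

## 6. Immune ranking measures obey one of three laws

Let $\mathcal P$ be a convex set of distributions on $\mathbb R$. A *scorer measure* is a function $R\colon\mathcal P\times\mathcal P\to\mathbb R$ of the distributions of the score on the two classes, now with larger values preferred. This covers every functional of the ROC curve, and also measures that depend on the values of the scores. Call $R$ *immune* if $R(a)\le R(b)\iff R(a*w)\le R(b*w)$ for all pairs $a,b\in\mathcal P\times\mathcal P$ and all corruptions $w$.

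**Proposition 9.** *Let $R$ be immune and continuous in total variation. Then $R(P,P)$ has the same value $R_0$ for all $P$, and corruption maps the set $\{R>R_0\}$ into itself. On this set there is a continuous, strictly increasing reparametrisation $\psi=\varphi\circ R>0$ that obeys one of the following laws, for all $a$ and all $w=(\beta,\alpha)$:*
$$\frac{\psi(a*w)}{1-\alpha-\beta}=\psi(a)\quad\text{(I)},\qquad 
\frac{\psi(a*w)}{1-\alpha-\beta}=\frac{\psi(a)}{1+\beta\psi(a)}\quad\text{(II)},\qquad
\frac{\psi(a*w)}{1-\alpha-\beta}=\frac{\psi(a)}{1+\alpha\psi(a)}\quad\text{(III)}.$$
*Applying this to $-R$ describes the set $\{R<R_0\}$.*

All three laws occur for ranking measures. Law I is obeyed by $\mathrm{AUC}-\frac12$. The supremum of $\mathrm{Kap}_c$ over all thresholds of a scorer obeys (3). After reparametrisation, this is law II when $c>1/2$, which emphasises the top of the ranking. It is law III when $c<1/2$, which emphasises the bottom.

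**Relation to existing work.** Menon et al. (2015) derive two transformation rules, an affine one for BER and AUC and a linear-fractional one for class-probabilities. The first is law I. The second says that, for the likelihood ratio $\ell=dP/dQ$, the quantity $\ell-1$ follows law II and $1/\ell-1$ follows law III. Proposition 9 shows that these two rules account for every continuous immune measure.

## 7. Conclusion

Under unknown mutual contamination, the sensible classification measures that can be learned are exactly those of kappa type. Cost-sensitive error with known weights can be learned up to a quadratic term with leading constant $\Lambda/8$, and no better. Continuous immune measures of scorers follow one of three laws.

We have not found the exact price for nonlinear measures such as the F-score. Nor do our lower bounds cover submodels that tie the noise rates to a known base rate.

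## A. Two geometric lemmas

### A.1. Stable optima force a kappa

For $m>0$, thresholding the pair $P=N(m,1)$, $Q=N(-m,1)$ gives the curve of rates
$$\Gamma_m=\{(\Phi(-\theta-m),\Phi(\theta-m)):\theta\in[-\infty,\infty]\},$$
where $\Phi$ is the standard normal distribution function. The curve joins $(1,0)$ to $(0,1)$ and has slope $-e^{2m\theta}$. Let $K_m\subset T$ be its convex hull. At a point $z\in\Gamma_m$ other than an endpoint, $K_m$ has a unique supporting line. This is a level set of $\mathrm{CS}_{c(z)}$ for some $c(z)\in(0,1)$, and the map $z\mapsto c(z)$ is injective.

Call $z\in K_m$ *optimal at $w$* if it minimises $\Psi(\,\cdot*w)$ over $K_m$. Call it *stable at $w$* if it is optimal throughout a neighbourhood of $w$.

**Lemma 10.** *Let $\Psi\colon T\to\mathbb R$ satisfy the three conditions for a sensible measure on $T$. Suppose that, for every $m>0$ and $w\in T^\circ$, some point of $K_m$ is stable at $w$. Then $\Psi=h\circ\mathrm{KER}_c$ for some $c\in(0,1)$, where $h(t)=\Psi(t,t)$.*

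*Proof.* For $c\in[0,1]$, put $r_c=\mathrm{CS}_c/J$ on $\{J>0\}$. By (2),
$$r_c(y*w)=r_c(w)+r_c(y)/J(w). \tag{4}$$

We use the following observation twice. Let $F$ be continuous on an open set $W\subset T^\circ$, and strictly increasing in the direction $(1,1)$. Suppose that, on $W$,
$$r_c(w)<r_c(w')\ \Longrightarrow\ F(w)\le F(w'). \tag{5}$$
Then $F$ is a strictly increasing function of $r_c$ on $W$. Indeed, $r_c$ also increases strictly in the direction $(1,1)$. If $r_c(w)=r_c(w')$, then $F(w)\le F(w'+(t,t))$ for small $t>0$, so continuity and symmetry give $F(w)=F(w')$. If $r_c(w)<r_c(w')$, then $F(w)<F(w+(t,t))\le F(w')$ for small $t>0$.

*Step 1: optimal points lie on $\Gamma_m$.* Let $w\in T^\circ$ and $z\in K_m\setminus\Gamma_m$. Move $z$ so that $z*w$ moves in the direction $(-1,-1)$. This increases $J(z)$. Since $z$ is either interior to $K_m$ or on its open edge along the chance line, a small move stays in $K_m$. The move strictly lowers $\Psi(z*w)$.

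*Step 2: a stable point determines the level sets locally.* Suppose $z\in\Gamma_m$ is not an endpoint, and is optimal throughout a convex open set $W\subset T^\circ$. Put $F(w)=\Psi(z*w)$ and $c=c(z)$. Since $z*w=z+J(z)w$ and $J(z)>0$, the function $F$ increases strictly in the direction $(1,1)$. We verify (5).

Take $w,w'\in W$ with $r_c(w)<r_c(w')$, and solve $y*w=w'$ for $y$. Then $J(y)>0$, and (4) gives $\mathrm{CS}_c(y)>0$. The direction $y$ therefore points into $K_m$ at $z$. Hence $z*(ty)=z+tJ(z)y\in K_m$ for small $t>0$. Also $(ty)*w=w_t$, where $w_t=w+t(w'-w)$. Optimality of $z$ at $w$ gives
$$F(w_t)=\Psi\big((z*(ty))*w\big)\ge\Psi(z*w)=F(w)\qquad\text{for small }t>0 .$$
Let $t^*$ be the largest $t\in[0,1]$ with $F(w_t)\ge F(w)$. If $t^*<1$, then $r_c(w_{t^*})<r_c(w')$, because $r_c$ is linear-fractional along the segment. Repeating the argument from $w_{t^*}$ contradicts maximality. So $t^*=1$ and (5) holds. By the observation, $F$ is a strictly increasing function of $r_{c(z)}$ on $W$.

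*Step 3: one point is optimal at every $w$.* Let $W_z\subset T^\circ$ be the open set on which $z$ is stable. By hypothesis and Step 1, the sets $W_z$ with $z\in\Gamma_m$ cover $T^\circ$.

Suppose $z$ is not an endpoint and $W_z\cap W_{z'}$ is nonempty. On a disc in this intersection, $\Psi(z*w)=\Psi(z'*w)$. The left side is not constant in $w$, so $z'$ is not an endpoint either. By Step 2, $r_{c(z)}$ and $r_{c(z')}$ have the same level sets on the disc. In the coordinates $(u/J,v/J)$ on $T^\circ$, the function $r_c$ is linear with coefficients $(c,1-c)$. Hence $c(z)=c(z')$, and so $z=z'$.

After merging the sets that belong to the two endpoints, we have a cover of the connected set $T^\circ$ by disjoint open sets. One of them must be all of $T^\circ$. If it is the merged set, letting $w\to0$ gives
$$\min\{\Psi(1,0),\Psi(0,1)\}\le\Psi(\Phi(-m),\Phi(-m)).$$
This fails for large $m$, because the right side tends to $\Psi(0,0)$. So, for large $m$, a single non-endpoint $z_m$ is optimal on all of $T^\circ$.

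*Step 4: let $m\to\infty$.* Letting $w\to0$ shows that $\Psi(z_m)\le\Psi(\Phi(-m),\Phi(-m))$. As $0$ is the only minimiser of $\Psi$ on the compact set $T$, we get $z_m\to0$. Pass to a subsequence along which $c(z_m)\to c\in[0,1]$.

If $w,w'\in T^\circ$ and $r_c(w)<r_c(w')$, Step 2 gives $\Psi(z_m*w)\le\Psi(z_m*w')$ for large $m$. In the limit, $\Psi(w)\le\Psi(w')$. By the observation, $\Psi$ is a strictly increasing function of $r_c$ on $T^\circ$.

If $c=1$, then $r_c\to0$ at both $(0,0)$ and $(0,\frac12)$. This would give $\Psi(0,0)=\Psi(0,\frac12)$, which is impossible. The case $c=0$ is symmetric, so $c\in(0,1)$. Finally, $\mathrm{KER}_c=r_c/(1+2r_c)$ and $\mathrm{KER}_c(t,t)=t$. Thus $\Psi=h\circ\mathrm{KER}_c$ on $T^\circ$, and on $T$ by continuity. ∎

### A.2. Hedging between noise rates

Let $Z\subset\mathbb R^2$ be nonempty, compact and convex. For $y\in\mathbb R^2_+$, put $z^y=z-J(z)y$. Call $y$ *feasible* if $z^y\in\mathbb R_+^2$ for every $z\in Z$.

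**Lemma 11.** *There is a point $\hat z\in Z$ such that $\mathrm{CS}_c(\hat z^y)\le G\big(\min_{z\in Z}\mathrm{CS}_c(z^y)\big)$ for every feasible $y$.*

*Proof.* Let $Z_y$ be the set of points of $Z$ that satisfy the inequality for $y$. It is nonempty, compact and convex, so $J(Z_y)$ is a compact interval. Suppose these intervals have a common point $j$. Since
$$\mathrm{CS}_c(z^y)=\mathrm{CS}_c(z)-J(z)\,\mathrm{CS}_c(y),$$
a minimiser of $\mathrm{CS}_c$ on $Z\cap\{J=j\}$ then lies in every $Z_y$. Compact intervals that meet pairwise have a common point. It therefore suffices to show that $Z_{y_1}\cap Z_{y_2}\ne\emptyset$ for any feasible $y_1,y_2$.

Assume $\mathrm{CS}_c(y_1)\ge\mathrm{CS}_c(y_2)$. Write $E_i(z)=\mathrm{CS}_c(z^{y_i})$ and $J_i(z)=J(z^{y_i})=(1+\|y_i\|_1)J(z)$. Then $E_2=E_1+tJ_1$ for some $t\ge0$. Feasibility gives
$$1-\frac{E_i}{\mu}\le J_i\le1-\frac{E_i}{1-\mu}\qquad\text{on }Z. \tag{6}$$
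Let $z_i$ minimise $E_i$, and put $p=E_1(z_1)$ and $q=E_2(z_2)$. We may assume $p,q<\mu$, since otherwise one of the two sets is all of $Z$. Define
$$p'=E_1(z_2),\qquad \Delta_1=p'-p,\qquad\Delta_2=E_2(z_1)-q,\qquad S=\Delta_1+\Delta_2 .$$
Since $q<\mu$, (6) gives $J(z_2)>0$, so $p\le p'\le q$. It also gives $q=p'+tJ_1(z_2)\ge p'+t(1-p'/\mu)$. This last inequality has the two equivalent forms
$$t\le\frac{q-p'}{1-p'/\mu},\qquad (1-p'/\mu)(1-t/\mu)\ge1-q/\mu. \tag{7}$$
In particular $t<\mu$. Using (6) again,
$$S=t\big(J_1(z_1)-J_1(z_2)\big)\le t\left(\frac{p'}\mu-\frac p{1-\mu}\right)\le t\left(\Lambda p+\frac S\mu\right).$$
Let $\omega(x)=x/(1-x/\mu)$. Solving for $S$ and applying (7),
$$S\le\frac{\Lambda p\,t}{1-t/\mu}\le\frac{\Lambda p\,(q-p)}{1-q/\mu}\le\Lambda\,\omega(p)\big(\omega(q)-\omega(p)\big)\le\frac\Lambda8\big(\omega(p)+\omega(q)\big)^2 .$$
The third inequality uses $\omega(p)\ge p$ and $\omega(q)-\omega(p)=\frac{q-p}{(1-p/\mu)(1-q/\mu)}$. The fourth follows from $(\omega(q)-3\omega(p))^2\ge0$.

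If $\Delta_1\Delta_2=0$, one of $z_1,z_2$ minimises both $E_1$ and $E_2$, and we are done. Otherwise the Cauchy–Schwarz inequality gives
$$\frac{\Lambda\,\omega(p)^2}{8\Delta_1}+\frac{\Lambda\,\omega(q)^2}{8\Delta_2}\ge\frac{\Lambda(\omega(p)+\omega(q))^2}{8S}\ge1 .$$
So some $\theta\in[0,1]$ satisfies both $\theta\Delta_1\le\frac\Lambda8\omega(p)^2$ and $(1-\theta)\Delta_2\le\frac\Lambda8\omega(q)^2$. The point $(1-\theta)z_1+\theta z_2$ then lies in $Z_{y_1}\cap Z_{y_2}$. ∎

## B. Proofs of the main results

### B.1. Weighted kappas

*Proof of Proposition 1.* Let $N(z)=1+\sigma(u-v)$, so that $N\ge1-|\sigma|>0$. By (2),
$$J(z*w)=(1-\alpha-\beta)J(z),\qquad N(z*w)=N(z)+\sigma(\beta-\alpha)J(z).$$
Dividing gives (3). On the unit square, $|J|\le1-|u-v|\le N$, so $|\mathrm{Kap}_c|\le1$. With $s=\sigma(\beta-\alpha)$ we have $|s|<1$, and $k\mapsto k/(1+sk)$ is strictly increasing on $[-1,1]$. ∎

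*Proof of Proposition 2.* First work under $D_{\rm corr}$, and let $k^*\in[0,1]$ be the supremum of $\mathrm{Kap}_c$ over classifiers. The function
$$L=N\cdot(k^*-\mathrm{Kap}_c)=(1+\sigma k^*)\,u+(1-\sigma k^*)\,v+k^*-1$$
has infimum zero, and its minimisers are the maximisers of kappa. The same identity under $D$ gives the threshold stated in §3.2.

Up to an additive constant, $L(g)=M\cdot\mathbb E[(\tau-\eta_{\rm corr})g]$, where
$$M=\frac{1+\sigma k^*}{1-\pi_{\rm corr}}+\frac{1-\sigma k^*}{\pi_{\rm corr}}\le\frac{1+|\sigma|}{\pi_{\rm corr}(1-\pi_{\rm corr})},\qquad \tau=\frac{1+\sigma k^*}{M(1-\pi_{\rm corr})}.$$
Let $g$ threshold $\hat\eta$ at $\tau$. Wherever $g$ differs from the same thresholding of $\eta_{\rm corr}$, we have $|\eta_{\rm corr}-\tau|\le|\eta_{\rm corr}-\hat\eta|$. Hence $L(g)\le M\,\mathbb E|\hat\eta-\eta_{\rm corr}|$. As $N\ge1-|\sigma|$, the corrupted $\mathrm{KER}_c$-regret of $f$ is at most the bracketed term in the statement.

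By (3), corruption turns a difference $k-k'$ of clean kappas into
$$\frac{(1-\alpha-\beta)(k-k')}{(1+sk)(1+sk')}.$$
The denominator is at most $(1+|\sigma|)^2$, which gives the claim. ∎

### B.2. The characterisation

*Proof of Proposition 3.* By Lemma 10, there are $m>0$ and $w_0\in T^\circ$ such that no point of $K_m$ is stable at $w_0$. Let $(P,Q)$ be the corresponding Gaussian pair. By the Neyman–Pearson lemma and complementation, its attainable rates form the compact set $Z=K_m\cup((1,1)-K_m)$.

For $w\in T^\circ$, let $D_w$ be the *clean* distribution with base rate $\pi$ and class-conditionals $(P,Q)*w$. A classifier with rates $z\in Z$ under $(P,Q)$ has rates $z*w$ under $D_w$. Any rates with $J<0$ are strictly improved in both coordinates by a point of the chance line. So the compact set $O(w)$ of minimisers of $\Psi(\,\cdot*w)$ over $Z$ consists of the points of $K_m$ that are optimal at $w$.

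Put $\bar w=w_0*(\epsilon/2,\epsilon/2)$ and
$$W=\{w\in T^\circ:(\bar w-w)/J(w)\in(0,\epsilon)^2\}.$$
This is an open neighbourhood of $w_0$. For each $w\in W$, corrupting $D_w$ by $(\bar w-w)/J(w)$ gives the same class-conditionals $(P,Q)*\bar w$.

No point is stable at $w_0$, so $\bigcap_{w\in W}O(w)=\emptyset$. By compactness, finitely many sets $O(w_1),\dots,O(w_k)$ already have empty intersection. The average regret over $D_{w_1},\dots,D_{w_k}$ is then a continuous, positive function on $Z$, and so is at least some $\delta>0$. The learner's output has the same law in all $k$ problems. Its expected regret is therefore at least $\delta$ on one of them.

For the second statement, fix the sample size $n$. Mix a point mass at $+1$ into each clean positive class-conditional, and a point mass at $-1$ into each negative one, both with weight $\zeta$. The resulting distributions are weakly separable. The rates of every classifier change by at most $\zeta$, and the law of the sample changes by at most $n\zeta$ in total variation. Since $\Psi$ is bounded and uniformly continuous, every expected regret changes by at most $\delta/2$ once $\zeta$ is small enough. ∎

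*Proof of Corollary 4.* Regrets are bounded, so Proposition 3, with $\mathbb R$ embedded in $\mathcal X$, gives necessity.

For sufficiency, compute a universally $L^1$-consistent estimate $\hat\eta$ from half of the sample (Stone, 1977). Choose its threshold by minimising the empirical $\mathrm{KER}_c$ on the other half. Empirical rates converge uniformly over thresholds, so Proposition 2 applies with $\xi\to0$ in probability. The clean kappa regret therefore tends to zero in probability.

The attainable rates form a compact set, and the minimisers of both $\Psi$ and $\mathrm{KER}_c$ on it lie in $T$. The two sets of minimisers therefore coincide. By compactness and continuity, the $\Psi$-regret also tends to zero in probability. ∎

*Proof of Corollary 5.* Sufficiency follows from $J(z*w)=J(z)J(w)$.

For necessity, fix $w$ and let $z=w*(\frac12,\frac12)$, which lies on the chance line. Then $\Psi(0*w)<\Psi(z)=\Psi(z*w)$ and $\Psi(0)<\Psi(z)$, so $A(w)>0$. A minimiser of $\Psi$ on $K_m$ is thus optimal at every $w$, and Lemma 10 gives $\Psi=h\circ\mathrm{KER}_c$.

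Let $a$ be the value of $\Psi$ on the chance line, and put $\chi=(a-\Psi)/(a-\Psi(0))$. The chance line is fixed by corruption, so the affine relation becomes $\chi(z*w)=A(w)\chi(z)$. Setting $z=0$ gives $A=\chi$. In particular $\chi(z*w)=\chi(w*z)$ for corruptions $z,w$.

Taking $z=(\frac12,0)$ and $w=(0,\frac12)$ yields $\mathrm{KER}_c(\frac12,\frac14)=\mathrm{KER}_c(\frac14,\frac12)$, so $c=\frac12$. Thus $\chi$ is a continuous, strictly increasing, multiplicative function of $J$, and hence a positive power of $J$. ∎

### B.3. The price of unequal costs

*Proof of Proposition 6.* By Proposition 1, $\hat f$ also minimises the clean $\mathrm{KER}_c$ over $\mathcal F$. If some member of $\mathcal F$ has zero error, so does $\hat f$. Otherwise we use the identity
$$\frac1{\mathrm{KER}_c}=2+\frac1{\mathrm{CS}_c}-\frac{u+v}{\mathrm{CS}_c},\qquad\text{where}\quad \frac1{1-\mu}\le\frac{u+v}{\mathrm{CS}_c}\le\frac1\mu .$$
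It gives $1/\mathrm{CS}_c^D(\hat f)\ge1/\mathrm{CS}_c^D(f)-\Lambda$ for every $f\in\mathcal F$. Now let $\mathrm{CS}_c^D(f)\to\mathrm{OPT}$. ∎

*Proof of Proposition 7.* Add $(\delta,\delta)$ to each estimate. This gives points $\tilde z_f=z^{D_{\rm corr}}(f)+e_f$ with $e_f\in[0,2\delta]^2$. Apply Lemma 11 to their convex hull. Write $\hat z$ as a convex combination of the $\tilde z_f$, and let $\hat f$ be the corresponding mixture of classifiers.

Let $w$ be the true corruption, and put $y=w/J(w)$. By (2), $(z*w)^y=z$ for every $z$. Hence
$$\tilde z_f^{\,y}=z^D(f)+e_f+\|e_f\|_1\,y .$$
This is coordinatewise at least $z^D(f)\ge0$, so $y$ is feasible. Since $\|y\|_1=1/J(w)-1$, we also have
$$\mathrm{CS}_c^D(f)\le\mathrm{CS}_c(\tilde z_f^{\,y})\le\mathrm{CS}_c^D(f)+4\delta/J(w).$$
The left inequality passes to mixtures, and $G$ is nondecreasing. Therefore
$$\mathrm{CS}_c^D(\hat f)\le\mathrm{CS}_c(\hat z^y)\le G\big(\mathrm{OPT}+4\delta/J(w)\big).\qquad∎$$

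*Proof of Proposition 8.* By symmetry, take $c>1/2$, so that $\mu=1-c$. Set
$$t=2p,\qquad\Delta=\Lambda p^2/2,\qquad a=p/c,\qquad b=(p+\Delta)/\mu .$$
Since $p\le\mu/4$ and $\Lambda\le1/\mu$, we have $a,b<1$ and $2t<1$. On $\mathcal X=\{1,2,3\}$, let $D_1$ have class-conditionals
$$P=(1-b,\ b,\ 0),\qquad Q=(0,\ a,\ 1-a),$$
and corrupt it by $(t,t)$. Let $D_2$ have class-conditionals $(P,Q)*(t,t)$ and zero noise rates. Use the same $\pi$ and $\pi_{\rm corr}$ for both, so that the corrupted distributions coincide.

The error $\mathrm{CS}_c$ is a sum over instances, so the regret is at least the regret incurred at instance 2.

- Under $D_1$, labelling instance 2 positive costs $p$, and labelling it negative costs $p+\Delta$. Thus $\mathrm{OPT}_1=p$.
- Under $D_2$, labelling it positive costs more than labelling it negative by
$$c\big(a+t(b-a)\big)-\mu\big(b-t(b-a)\big)=t(b-a)-\Delta\ \ge\ t\Lambda p-\Delta. \tag{8}$$
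For our choice of $t$ and $\Delta$, this is at least $\frac32\Lambda p^2$.

A classifier with rates $z$ under $D_1$ has error $\mathrm{CS}_c(z)+tJ(z)$ under $D_2$. Optimal classifiers have $0\le J\le1$, so $p\le\mathrm{OPT}_2\le p+t=3p$.

Let $\theta$ be the overall probability that the learner's classifier labels instance 2 negative. It is the same in both problems. If $\theta\ge\frac14$, the expected regret on $D_1$ is at least $\Delta/4=\frac\Lambda8\mathrm{OPT}_1^2$. Otherwise, the expected regret on $D_2$ is at least
$$\tfrac34\cdot\tfrac32\Lambda p^2=\tfrac\Lambda8(3p)^2\ge\tfrac\Lambda8\mathrm{OPT}_2^2.\qquad∎$$

The same construction verifies the two comparisons at the end of §5.

For BER minimisation, take $b$ slightly larger than $a$ in $D_1$. The BER minimiser labels instance 2 positive and pays $ca$, whereas $\mathrm{OPT}=\mu b$. The ratio tends to $(1-\mu)/\mu$ as $b\downarrow a$.

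For the range estimator, take $t=p$ and let $\Delta\downarrow0$. Since $D_1$ is weakly separable, the estimator applied to $D_2$ reconstructs the class-conditionals of $D_1$. The resulting classifier labels instance 2 positive. By (8), its regret on $D_2$ is at least $\Lambda p^2-\Delta$, while $\mathrm{OPT}_2\le2p$. Its constant is therefore at least $\Lambda/4$.

### B.4. The three laws

*Proof of Proposition 9.* Extend the notation $a*w$ to all $w\in T$ using (1). Then $(a*z)*w=a*(z*w)$. If $J(w)=0$, the two components of $a*w$ are equal.

*Chance level.* Fix $P,Q\in\mathcal P$, and put $P_t=(1-t)P+tQ$ and $g(t)=R(P_t,P_t)$. Suppose $g(0)<g(1)$. Choose $r$ strictly between these values, and let $s$ be the largest $t$ with $g(t)\le r$. Then $s<1$ and $g(s)=r$.

For $t$ slightly above $s$, the value $R(P_t,P_s)$ lies between $g(0)$ and $g(1)$, so it equals $g(t')$ for some $t'$. The pair $(P_{t'},P_{t'})$ is unchanged by corruption. By immunity, $R((P_t,P_s)*w)=g(t')$ for every corruption $w$. Letting $w\to(1,0)$ and $w\to(0,1)$ gives $g(t)=g(s)$, contradicting the choice of $s$. By symmetry, $g(0)=g(1)$.

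Thus $R(P,P)$ is a constant $R_0$. Comparing with any pair $(P,P)$ shows that corruption preserves $\{R>R_0\}$. We assume from now on that this set is nonempty.

*Corruption strictly lowers $R$.* Let $R(b)>R_0$ and $w\in T\setminus\{0\}$. We claim that $R(b*w)<R(b)$. This is clear if $J(w)=0$. Otherwise, suppose $R(b*w)\ge R(b)$. By immunity and induction, $R(b*w^{*n})\ge R(b)$ for all $n$, where $w^{*n}$ is the $n$-fold product. But $J(w^{*n})\to0$, so uniform continuity on $T$ gives $R(b*w^{*n})\to R_0$, a contradiction.

*Reduction to classifiers.* Fix $a$ with $R(a)>R_0$, and define $\Psi(z)=-R(a*z)$ on $T$. Suppose $z,z'\in T$ are distinct and $z'\ge z$ coordinatewise. Then $J(z)>0$, and $z'=z*w$ for some $w\in T\setminus\{0\}$. The claim above gives $\Psi(z)<\Psi(z')$, so $\Psi$ is sensible on $T$.

By immunity, a minimiser of $\Psi$ on $K_m$ is optimal at every $w\in T^\circ$. Lemma 10 now gives
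$$R(a*z)=H(\mathrm{Kap}_c(z))$$
for some $c\in(0,1)$ and some increasing homeomorphism $H\colon[0,1]\to[R_0,R(a)]$.

Take any $b$ with $R_0<R(b)\le R(a)$, and choose $z$ with $R(b)=R(a*z)$. Immunity gives $R(b*w)=R(a*(z*w))$ for every corruption $w$. Hence $k=H^{-1}\circ R$ obeys (3) on all such $b$.

If $\sigma=0$, then $\psi=k$ obeys law I. Otherwise, define $\psi>0$ by $2/\psi=1/(|\sigma|k)-1$. For $\sigma>0$, (3) gives
$$\frac2{\psi(b*w)}=\frac{2/\psi(b)+1+\beta-\alpha}{1-\alpha-\beta}-1=\frac{2/\psi(b)+2\beta}{1-\alpha-\beta},$$
which is law II. For $\sigma<0$, the same calculation gives law III.

*Gluing.* Choose $a_1,a_2,\dots$ such that the nested intervals $(R_0,R(a_j)]$ exhaust the values of $R$ above $R_0$. We have constructed a reparametrisation $\varphi_j$ on each interval. The law does not depend on $j$, because
$$R\big(a_1*(\tfrac12,0)\big)-R\big(a_1*(0,\tfrac12)\big)$$
is zero under law I, negative under law II and positive under law III.

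Under each law, corruptions along at least one coordinate axis act by $\psi\mapsto(1-\alpha-\beta)\psi$. Along that axis, $R(a_i*w)$ takes every value in $(R_0,R(a_i)]$. So for $j>i$, the ratio $\varphi_j/\varphi_i$ is constant on this interval. Under laws II and III, substituting into the law forces the constant to be 1. Under law I we may rescale $\varphi_j$ to make it 1. The $\varphi_j$ then define a single continuous, strictly increasing $\varphi$. ∎
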